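# BURSTS IDENTIFY SIGNED CYCLIC STRUCTURE IN NONLINEAR HAWKES PROCESSES FROM DISCRETE-TIME EVENT SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event logs often keep only the number of events in each time window, which erases the order of causes and effects inside a window. Known identifiability results for such data concern linear, purely excitatory processes and rest on their branching representation. That representation is lost once events can inhibit one another or rates can saturate. We prove that the causal structure nevertheless remains identifiable. For nonlinear Hawkes processes with unknown bounded links and unknown kernels, subject to sign and regularity conditions, the joint law of the counts in two consecutive windows determines the signed causal graph, including self-loops and cycles. The windows may have any width, every interaction may end within a small fraction of a window, and neither faithfulness nor genericity is assumed. For a second class, which contains the linear and softplus networks with exponential kernels, the same conclusion holds under an arbitrary bounded hidden confounder. The proofs compare the probabilities of rare bursts, in which direct effects separate from indirect ones. For analytic links and mixtures of exponential kernels, we further show that the count sequence determines the entire continuous-time process.

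## 1 INTRODUCTION

Causal discovery from event sequences asks which event types directly change the rates of which others. With exact timestamps, a cause can be recognized because it comes first. Many systems, however, report only counts per window, and a whole chain of interactions can then take place between two reports. The basic question is whether the causal graph survives this loss of order.

For linear excitation the answer is positive. Structural Hawkes processes identify acyclic effects within a window (Qiao et al., 2023). Anonymous (2027) allows cycles and shows that the count law of one window determines the graph of a linear Hawkes process with a shared exponential kernel. Both arguments use the fact that each event produces offspring independently of all other events.

This independence excludes much of the feedback for which cyclic models are wanted. Neurons inhibit one another, one alarm suppresses another, and devices have maximal rates. The standard model for these effects is the nonlinear Hawkes process (Brémaud & Massoulié, 1996), which has no Poisson cluster representation. Nonlinearity also creates a causal difficulty. To test an edge $a\to b$, one must block the indirect paths $a\to c\to b$ inside the window, for instance by conditioning on $c$ being silent. In a nonlinear network, the silence of a common child $c$ makes $a$ and $b$ dependent. On a cycle, the same type can be both a mediator and a common child, so both conditioning and not conditioning are biased.

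We resolve this difficulty by studying *bursts*, that is, windows with very many events of the target type. An earlier event changes the probability that the other types stay silent by a bounded factor. Through a direct edge, it changes the likelihood of a burst once for every event that it reaches. Either these changes accumulate without bound, or the target saturates. In the latter case the burst measures the input to the target at the start of the window, before any mediator has fired. Each alternative exposes the direct edges, and the counts reveal which alternative holds.

The paper makes three contributions.

1. We prove that two windows identify the signed cyclic graph of a nonlinear Hawkes network with bounded links. Links and kernels are unknown functions, and the kernels may have arbitrarily short support.
2. We prove the same under arbitrary bounded hidden inputs when no self-loop saturates and inhibitory kernels do not vanish within two windows. An example shows that the condition on saturation cannot be dropped.
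3. We identify the complete continuous-time dynamics for analytic links and mixtures of exponential kernels, and we give a consistent estimator of the signed graph.

## 2 PRELIMINARIES

**Definition 1 (Nonlinear Hawkes Network).** Let $V=\{1,\dots,d\}$. Starting from an empty history at time zero, type $v$ has intensity

$$\lambda_v(t)=f_v\Big(\xi_v(t)+\sum_{u\in V}\int_{(0,t)}\phi_{uv}(t-s)\,\mathrm dN_u(s)\Big).\tag{1}$$

Here $f_v$ is the *link*, which absorbs the baseline, and $\phi_{uv}$ is the *kernel*. The *hidden input* $\xi$ is a measurable random function, drawn before the events and bounded by a nonrandom constant. It may be arbitrarily dependent across types and times.

We observe $Y_k=(N_v(((k-1)\Delta,k\Delta]))_{v\in V}$ for a fixed $\Delta>0$. Links, kernels and the law of $\xi$ are unknown.

**Assumption 1 (Signed Kernels).** Each kernel is bounded and measurable. It is either identically zero, or of one sign and bounded away from zero on some interval $(0,\varepsilon)$. For an inhibitory self-loop, $|\phi_{vv}|$ is also nonincreasing, and strictly decreasing near zero.

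The *signed graph* records the sign $\sigma_{uv}\in\{-,0,+\}$ of each kernel, including the diagonal ones.

**Assumption 2 (Regular Links).** Each $f_v$ is positive and continuously differentiable, with a positive bounded derivative. With $r_v=f_v'/f_v$, each of its two tails is of one of the following kinds.

- *Flat:* $r_v(x)=O(|x|^{-q})$ for some $q>1$.
- *Steep:* at $+\infty$, $\liminf x\,r_v(x)>0$; at $-\infty$, $r_v(x)/|x|^p$ stays between two positive constants for some $p\ge0$.

A link has a finite positive limit along a flat tail, and tends to $\infty$ or $0$ along a steep one. Logistic, probit and softplus links qualify, with or without a positive floor. The linear model is included by taking $f(x)=\mu+x$ for $x\ge0$ and $f(x)=\mu e^{x/\mu}$ for $x<0$. Since links are Lipschitz and kernels are bounded, the process does not explode.

**Definition 2 (Saturation).** A type $b$ is *saturating* if it has a self-loop and the tail of $f_b$ in the direction $\sigma_{bb}$ is flat. Otherwise it is *responsive*.

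We study two classes of networks satisfying Assumptions 1 and 2.

- **Class $\mathcal B$.** All links are bounded and $\xi=0$.
- **Class $\mathcal R$.** All types are responsive, and inhibitory kernels are bounded away from zero on $(0,2\Delta)$. The hidden input is arbitrary.

Class $\mathcal R$ contains the model of Anonymous (2027). It also contains all softplus networks with signed exponential kernels, with a separate decay rate on each edge.

## 3 IDENTIFIABILITY

We first express burst probabilities through the direct effect of one type on another. We then illustrate the resulting signatures and state the identifiability theorems. Proofs are in Appendix B.

### 3.1 Burst Representation

Rescale and shift time so that the first two windows are $I_1=(-1,0]$ and $I_2=(0,1]$. Fix $H$ and $L$ with $|\xi_v|,|\phi_{uv}|\le H$ and $f_v'\le L$. In class $\mathcal B$, let $F$ bound all links. Given $\xi$, the density for the events in $(-1,1]$ to be exactly $(t_i,v_i)_i$ is (Daley & Vere-Jones, 2003, §§7.2–7.3)

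$$\prod_i\lambda_{v_i}(t_i)\ \exp\Big\{-\sum_{v\in V}\int_{-1}^1\lambda_v(t)\,\mathrm dt\Big\}.\tag{2}$$

We call the exponential the *void factor*. For types $a$ and $b$, possibly equal, define

$$P_{ab}(m,n)=\Pr(Y_1=m\boldsymbol e_a,\ Y_2=n\boldsymbol e_b),\qquad \rho_{ab}(m,n)=\frac{P_{ab}(m,n)P_{ab}(0,0)}{P_{ab}(m,0)P_{ab}(0,n)},\tag{3}$$

$$R_{ab}(n)=\frac{\Pr(Y_{2,b}=n\mid Y_1=\boldsymbol e_a)}{\Pr(Y_{2,b}=n\mid Y_1=\boldsymbol 0)},\qquad S_b(n)=\frac{\Pr(Y_2=n\boldsymbol e_b\mid Y_1=\boldsymbol e_b)}{\Pr(Y_2=n\boldsymbol e_b\mid Y_1=\boldsymbol 0)}.\tag{4}$$

All these probabilities are positive. The ratios $\rho_{ab}$ and $S_b$ require the other types to be silent in $I_2$, whereas $R_{ab}$ leaves them free.

For type-$b$ events $\boldsymbol t=(t_1<\dots<t_n)$ in $I_2$ and type-$a$ events $\boldsymbol s$ in $I_1$, put

$$u_i=\xi_b(t_i)+\sum_{j<i}\phi_{bb}(t_i-t_j),\qquad \Pi_{ab}(\boldsymbol s,\boldsymbol t)=\prod_{i=1}^n\frac{f_b\big(u_i+\sum_j\phi_{ab}(t_i-s_j)\big)}{f_b(u_i)}.\tag{5}$$

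Every factor of $\Pi_{ab}$ is $\ge1$, $=1$ or $\le1$ according as $\sigma_{ab}$ is $+$, $0$ or $-$.

Let $Q_n$ be the conditional law of $(\xi,\boldsymbol t)$ given $Y_1=\boldsymbol 0$ and $Y_2=n\boldsymbol e_b$. When $\xi=0$, let $w_b(\boldsymbol t)=\prod_if_b(u_i)$, let $Z_{b,n}$ be its integral over ordered $n$-tuples in a window, and let $\nu_{b,n}$ have density $w_b/Z_{b,n}$.

**Theorem 1 (Odds Ratios and Direct Effects).** *Put $B=e^{4dLH}f_a(H)/f_a(-H)$. For every $n$,*

$$B^{-1}\le\frac{\rho_{ab}(1,n)}{\mathbb E_{Q_n}\int_{-1}^0\Pi_{ab}(s,\boldsymbol t)\,\mathrm ds}\le B.\tag{6}$$

*In class $\mathcal B$, for every $m$ and $n$,*

$$e^{-4dF}\le\frac{\rho_{ab}(m,n)}{\mathbb E_{\nu_{a,m}\otimes\nu_{b,n}}\Pi_{ab}(\boldsymbol s,\boldsymbol t)}\le e^{4dF}.\tag{7}$$

The bias in these odds ratios is therefore bounded independently of the size of the burst.

### 3.2 Motivating Example

Take $\xi=0$ in this subsection.

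**Why low counts mislead.** Suppose the only edges are the excitatory edges $a\to c\leftarrow b$. Let $x(\cdot)$ and $y(\cdot)$ be the inputs to $c$ from one type-$a$ event in $I_1$ and one type-$b$ event in $I_2$. By (2), $\rho_{ab}(1,1)$ is a weighted average of

$$\exp\Big\{-\int\big[f_c(x+y)-f_c(x)-f_c(y)+f_c(0)\big]\Big\}.$$

For a linear link this equals one. For a softplus link, strict convexity gives $\rho_{ab}(1,1)<1$, as if $a$ inhibited $b$. If we add the edge $c\to b$, leaving $c$ free does not help, because it opens the path $a\to c\to b$.

**A responsive target accumulates evidence.** If the links are bounded and $b$ has no self-loop, then (7) shows that $\rho_{ab}(1,n)$ is within a constant factor of

$$\int_{-1}^0\Big(\int_0^1\frac{f_b(\phi_{ab}(t-s))}{f_b(0)}\,\mathrm dt\Big)^n\mathrm ds.$$

This diverges exactly when $a$ excites $b$. A short inhibitory kernel need not drive it to zero, since the type-$a$ event may come too early to matter. A second burst, of type $a$, forces an event near the end of $I_1$. This is the role of $m$.

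**A saturating target acts as a probe.** If $b$ is self-exciting with a logistic link, the product (5) stays bounded for a single type-$a$ event. However, a large burst starts at the beginning of the window and soon makes $b$ insensitive to its inputs. Mediators fire too late to affect it. They can then be left free, which leads to $R_{ab}$.

### 3.3 Structural Identifiability

**Theorem 2 (Local Burst Signatures).** *Under Assumptions 1 and 2, the following hold for all $a,b\in V$.*

(i) Excitation. *If $b$ is responsive, then*

$$\sigma_{ab}=+\iff\sup_n\rho_{ab}(1,n)=\infty.$$

(ii) Inhibition. *If $b$ is responsive, then*

$$\sigma_{ab}=-\iff\begin{cases}\inf_n\rho_{ab}(1,n)=0&\text{in class }\mathcal R,\\ \inf_{m,n}\rho_{ab}(m,n)=0&\text{in class }\mathcal B.\end{cases}$$

(iii) Saturating target. *In class $\mathcal B$, if $b$ is saturating, then*

$$\liminf_nR_{ab}(n)>1,\qquad\lim_nR_{ab}(n)=1,\qquad\text{or}\qquad\limsup_nR_{ab}(n)<1,$$

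*according as $\sigma_{ab}$ is $+$, $0$ or $-$.*

(iv) Detecting saturation. *In class $\mathcal B$, the limit $\gamma_b=\lim_n(n!\,P_{bb}(0,n))^{1/n}$ exists. Type $b$ is saturating if and only if $\gamma_b>0$ and $S_b(n)$ does not converge to $1$.*

These signatures involve only the law of $(Y_1,Y_2)$, which gives the main result.

**Theorem 3 (Global Identifiability of the Signed Graph).** *Fix any $\Delta>0$. If two networks in class $\mathcal B$ induce the same law of $(Y_1,Y_2)$, then they have the same signed graph, including self-loops, reciprocal edges and longer cycles. The same holds for two networks in class $\mathcal R$, whatever their hidden inputs.*

The theorem also applies to a stationary record when the kernels have bounded support. Conditioning on sufficiently many preceding empty windows restores an empty history and only reweights the law of $\xi$.

Saturation and hidden inputs cannot be allowed together, even with exact timestamps. The following example is a version of the classical ambiguity between true and apparent contagion (Feller, 1943).

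**Proposition 1 (Saturation Can Imitate Confounding).** *There are two networks satisfying Assumptions 1 and 2 with the same continuous-time law on $(0,2\Delta]$, one with the empty graph and one with the complete excitatory graph. The first is in class $\mathcal R$. The second fails to be in $\mathcal R$ only because its types are saturating.*

For smooth models, the whole count sequence also determines the size and timing of every effect. This last result does not use Assumptions 1 and 2.

**Theorem 4 (Identifiability of the Dynamics).** *Consider networks with $\xi=0$, positive Lipschitz real-analytic links, and kernels*

$$\phi_{uv}(t)=\int_{(0,\infty)}e^{-\beta t}\,m_{uv}(\mathrm d\beta),\qquad\int(1+\beta^{-1})\,|m_{uv}|(\mathrm d\beta)<\infty,$$

*where the $m_{uv}$ are signed measures. If two such networks induce the same law of $(Y_k)_{k\ge1}$ for one $\Delta>0$, then they have the same law in continuous time.*

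These kernels include all finite sums of decaying exponentials and the power laws $(1+t)^{-\alpha}$ with $\alpha>1$.

## 4 ALGORITHM

Bursts are rare, so one would not estimate the limits in Theorem 2 directly. Their role is to show that a wrong graph cannot fit the count law exactly. A standard selection argument (cf. Dembo & Peres, 1994) turns this into a consistent procedure.

Fix one of the two classes. Let $\mathcal K_1,\mathcal K_2,\dots$ be subfamilies of it, each with a single signed graph and with a set of two-window probability mass functions that is closed in $\ell^2$. For example, logistic or softplus networks with exponential kernels are exhausted by fixing a sign pattern and confining the nonzero parameters to compact ranges. Closedness then follows from (2) and Scheffé's lemma. Countably many families of links and kernels may be pooled.

**Algorithm 1: Signed Graph Selection**

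Input: $M$ independent records of $(Y_1,Y_2)$.

1. Compute the empirical probability mass function $\widehat P$.
2. Find the first $k\le M$ for which $\mathcal K_k$ contains a law within $\ell^2$ distance $M^{-1/4}$ of $\widehat P$.
3. Return the signed graph of $\mathcal K_k$, or abstain if there is no such $k$.

**Corollary 1 (Consistency).** *If the true network lies in $\bigcup_k\mathcal K_k$, then for all sufficiently large $M$, Algorithm 1 returns its signed graph with probability at least $1-e^{-\sqrt M/4}$.*

The required sample size depends on the network. We make no claim of statistical or computational efficiency.

## 5 CONCLUSION

Identifiability of cyclic causal structure from aggregated events does not depend on linearity, pure excitation or a parametric kernel. Two windows determine the signed graph in two nonparametric classes of nonlinear Hawkes networks, one of which allows hidden confounding.

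Several questions remain open. We use two windows, whereas one suffices in the linear exponential model. Theorem 3 compares networks within a class, and it excludes delayed and sign-changing kernels. Our results also exclude hard thresholds and absolute refractory periods, which can make large bursts impossible.

## A RELATED WORK

**Causal discovery from counts.** Acyclic branching models have been identified through generating functions and cumulants (Qiao et al., 2023; Xiang et al., 2024; Gao et al., 2026). Achab et al. (2017) estimate linear Hawkes networks from integrated cumulants. The closest work is Anonymous (2027). From it we take three ideas: silencing all but two types, looking for asymptotic signatures along one coordinate, and dividing the analysis according to the target's self-loop. Its signatures come from an exact cluster equation, which is unavailable here.

**Nonlinear Hawkes processes.** Bonnet et al. (2023) and Sulem et al. (2024) study identifiability and estimation with inhibition from exact event times. Cessac et al. (2016) show that binning spike trains can create artificial memory. We know of no published theorem identifying the graph of a continuous-time nonlinear Hawkes process from windows of a fixed, arbitrary width.

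**Hidden confounding.** Jin & Huang (2026) recover latent structure in linear Hawkes processes as the window width tends to zero. Jung & Lee (2026) obtain local identification from cumulants under a common signal. The principle that a bounded confounder can explain only a bounded relative risk is due to Cornfield et al. (1959). Inequality (6) is a bound of this kind, and bursts provide outcomes that exceed it.

**Identification through limits.** Using extreme observations to remove a bias is known as identification at infinity (Chamberlain, 1986). Theorem 4 uses a different classical idea, that non-oscillating dynamics are not aliased by sampling (cf. Phillips, 1973).

## B PROOFS OF THE MAIN THEORETICAL RESULTS

Choose an integer $J\ge2$ and $\delta\in(0,H]$ such that, with $\varepsilon=1/J$, every nonzero kernel satisfies $|\phi|\ge\delta$ on $(0,2\varepsilon]$. In class $\mathcal R$, decrease $\delta$ so that inhibitory kernels satisfy this on $(0,2)$. Positive constants $c,C$ may depend on the network but not on $m$ or $n$. For a burst in $I_2$, let $n(x)$ be its number of events in $(0,x]$. We write $P_n=P_{ab}(0,n)$, which does not depend on $a$.

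### B.1 Proof of Theorem 1

Fix $\xi$ and a burst $\boldsymbol t$. Adding a type-$a$ event at $s\in I_1$ multiplies the density (2) by

$$f_a(\xi_a(s))\,\Pi_{ab}(s,\boldsymbol t)\,e^{\theta},\qquad|\theta|\le2dLH,$$

because each of the $d$ intensities changes by at most $LH$ over a time of at most $2$. Integrating,

$$f_a(-H)e^{-2dLH}\le\frac{P_{ab}(1,n)/P_n}{\mathbb E_{Q_n}\int\Pi_{ab}\,\mathrm ds}\le f_a(H)e^{2dLH}.$$

Dividing by the case $n=0$, in which $\Pi_{ab}=1$, gives (6).

In class $\mathcal B$, the density of $(\boldsymbol s,\boldsymbol t)$ is $w_a(\boldsymbol s)w_b(\boldsymbol t)\Pi_{ab}(\boldsymbol s,\boldsymbol t)$ times a void factor in $[e^{-2dF},1]$. Applying this to the four probabilities in (3) gives (7). □

### B.2 The Shape of a Burst

**Lemma 1 (Accumulating sensitivity).** *If $b$ is responsive, there is $\kappa>0$ such that, for every burst and every $i$,*

$$f_b(u_i+\delta)\ge e^{\kappa/i}f_b(u_i),\qquad f_b(u_i-\delta)\le e^{-\kappa/i}f_b(u_i).$$

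*Proof.* The input $u_i$ lies in $[-H,iH]$, $[-H,H]$ or $[-iH,H]$ according as $\sigma_{bb}$ is $+$, $0$ or $-$. The function $r_b$ is positive and continuous, and the relevant tail is steep. Hence $r_b\ge c/i$ on $[u_i-\delta,u_i+\delta]$. Now integrate $r_b=(\log f_b)'$. □

A short kernel reaches only the beginning of $I_2$. We must therefore show that many events of the burst occur there.

**Lemma 2 (Bursts start early).** *If $b$ is responsive, there is an infinite set $\mathcal N$ of integers such that, for every $K$,*

$$Q_n(n(\varepsilon)\le K)\to0\qquad\text{as }n\to\infty\text{ in }\mathcal N.$$

*Proof.* **Case 1: no self-loop.** Label the events in random order. Moving one event within $I_2$ changes its own intensity and the void factor by bounded factors. It leaves the intensities of the other events unchanged. Given $\xi$ and the other events, its position therefore has density at least $c$. Thus $n(\varepsilon)$ stochastically dominates a binomial variable with parameters $n$ and $c\varepsilon$, and the claim holds along all integers.

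**Case 2: self-excitation.** Let $\mathcal N=\{n:P_{n+1}\le P_n\}$. This set is infinite, because $P_n>0$ and $\sum_nP_n\le1$. For $1\le j<J$ and $K<K'$, consider

$$E=\{n(j\varepsilon)\le K,\ n((j+1)\varepsilon)>K'\}.$$

Take a burst in $E$ and insert a type-$b$ event at any time in $((j-1)\varepsilon,j\varepsilon]$. The new event has intensity at least $f_b(-H)$. The void factor is multiplied by at least $e^{-dLH}$, and no old event loses intensity.

The old events with indices in $(K,K']$ lie in $(j\varepsilon,(j+1)\varepsilon]$, so their inputs increase by at least $\delta$. By Lemma 1, the density is multiplied by at least $c\,((K'+1)/(K+1))^\kappa$.

The inserted event is among the first $K+1$ events of the new burst. Each new burst therefore arises in at most $K+1$ ways. Integrating over the burst, the inserted time and $\xi$ gives

$$(K+1)P_{n+1}\ge c\,\varepsilon\Big(\frac{K'+1}{K+1}\Big)^{\kappa}P_n\,Q_n(E).$$

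For $n\in\mathcal N$, it follows that

$$Q_n(E)\le C(K+1)^{1+\kappa}(K'+1)^{-\kappa}.\tag{B.1}$$

Given $\eta>0$, choose $K=K_1<K_2<\dots<K_J$ so that the right side of (B.1) is at most $\eta/J$ for each pair $(K_j,K_{j+1})$. If $n>K_J$ and $n(\varepsilon)\le K_1$, then some $j<J$ satisfies $n(j\varepsilon)\le K_j$ and $n((j+1)\varepsilon)>K_{j+1}$. A union bound gives $Q_n(n(\varepsilon)\le K)\le\eta$.

**Case 3: self-inhibition.** Put $g=-\phi_{bb}$. We may take $J$ large enough from the outset that every such $g$ is strictly decreasing on $(0,2\varepsilon]$. Let $p$ be the exponent of the lower tail of $f_b$.

Fix $k$ and a burst with $n(\varepsilon)=k$. Write $\tau_1<\dots<\tau_m$ for its $m=n-k$ later events. Keep the first $k$ events fixed and move the others to

$$\tau_i'=\tau_i-\varepsilon(m-i)/m\in(0,1].$$

The distance between $\tau_j$ and $\tau_i$ increases by $\varepsilon|i-j|/m$. Set $x_i=-\sum_{j<i}g(\tau_i-\tau_j)$, and define $x_i'$ from the moved events in the same way. Monotonicity of $g$ gives $x_i'\ge x_i$.

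Before and after the move, the actual input at the $i$th of these events differs from $x_i$ or $x_i'$, respectively, by at most $(k+1)H$. All inputs to $b$ lie in $[-nH,H]$. On this range $r_b\le Cn^p$ and $|\log f_b|\le Cn^{1+p}$, and the latter bound controls the $k$ fixed events. Both void factors lie in $[e^{-Cn},1]$. The logarithm of the density therefore increases by

$$\sum_{i=1}^m\big[\log f_b(x_i')-\log f_b(x_i)\big]+O(n^{1+p}),\tag{B.2}$$

uniformly in the burst and in $\xi$. Every summand is nonnegative.

Let $\ell=\lfloor m/(3J)\rfloor$. Some interval of length $\varepsilon$ contains $3\ell$ consecutive events $\tau_i$. Take $j$ among the first $\ell$ of them and $i$ among the last $\ell$. For large $n$, their distance increases by at least $\theta=\varepsilon/(4J)$ and remains at most $2\varepsilon$. Moreover,

$$\delta_1=\inf_{0<x\le\varepsilon}\,[g(x)-g(x+\theta)]>0.$$

Indeed, each interval $[x,x+\theta]$ contains one of finitely many intervals $[l\theta/2,(l+1)\theta/2]\subset(0,2\varepsilon]$, and $g$ strictly decreases across each of these.

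For each of the last $\ell$ indices $i$, we obtain $x_i'-x_i\ge\ell\delta_1$ and $x_i'\le-\ell\delta$. Since $r_b(x)\ge c|x|^p$ in the lower tail, each of these $\ell$ summands is at least $cn^{1+p}$. Thus (B.2) is at least $cn^{2+p}$ for large $n$.

The move is a translation of $\mathbb R^n$. After the events are sorted, each image has at most $\binom nk$ preimages. Hence

$$Q_n(n(\varepsilon)=k)\le\binom nk e^{-cn^{2+p}}\to0.$$

Summing over $k\le K$ completes the proof. □

For bounded links we need a second description. Let $\eta\le\varepsilon$ be the reciprocal of an integer. Call a burst *$\eta$-spread* if each of the $1/\eta$ consecutive cells of length $\eta$ contains at least $n\eta/2$ events. At any time $t>\eta$, the most recent complete cell lies within distance $2\eta$. An $\eta$-spread burst therefore satisfies

$$\Big|\sum_{t_i<t}\phi_{bv}(t-t_i)\Big|\ge\delta n\eta/2\qquad\text{for }t\in(\eta,1]\text{ and }\sigma_{bv}\ne0.\tag{B.3}$$

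**Lemma 3 (Bursts under bounded links).** *In class $\mathcal B$, let $\gamma_b$ be $f_b(+\infty)$, $f_b(0)$ or $f_b(-\infty)$ according as $\sigma_{bb}$ is $+$, $0$ or $-$.*

(a) *$(n!\,P_n)^{1/n}\to\gamma_b$.*

(b) *If $\gamma_b>0$, then $\nu_{b,n}(\eta\text{-spread})\to1$ for each fixed $\eta$.*

(c) *With $\nu_{b,n}$-probability tending to one, the last event is within $\varepsilon$ of the end of the window.*

(d) *If $b$ is saturating, $k\ge1$ and $|z_i|\le kH$, then $\prod_if_b(u_i+z_i)/f_b(u_i)\le e^{Ck}$.*

*Proof.* Divide the window into $J$ cells of length $\varepsilon$. The *rank* of an event is the number of earlier events in its cell. At most $J$ events have any given rank. If $b$ has a self-loop, an event of rank $l$ has input of sign $\sigma_{bb}$ and magnitude at least $l\delta$.

(a) Every $f_b(u_i)$ lies between $f_b(0)$ and $\gamma_b$. For any fixed tolerance, all but a bounded number of these values are within that tolerance of $\gamma_b$. Hence $w_b^{1/n}\to\gamma_b$ uniformly over bursts. The ordered $n$-tuples have volume $1/n!$, and the void factor lies in $[e^{-2dF},1]$.

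(b) By the same uniform convergence, $\nu_{b,n}$ has density $e^{o(n)}$ with respect to the law of $n$ ordered uniform points. For uniform points, the probability of not being $\eta$-spread is exponentially small by the binomial tail bound.

(c) If $\gamma_b>0$, use (b). Otherwise $b$ is self-inhibiting. Dilating $(0,1-\varepsilon]$ onto $(0,1]$ lengthens all lags and so cannot decrease $w_b$. The probability that all events lie in $(0,1-\varepsilon]$ is therefore at most $(1-\varepsilon)^n$.

(d) At most $Ck$ events have rank $l\le2kH/\delta$. Each contributes a factor of at most $F/\min\{f_b(0),\gamma_b\}$. For a larger rank $l$, the segment from $u_i$ to $u_i+z_i$ lies on the flat side, at distance at least $l\delta/2$ from zero. The logarithm of its factor is at most $Ckl^{-q}$. These bounds are summable because $q>1$. □

### B.3 Proof of Theorem 2, Parts (i) and (ii)

If $\sigma_{ab}\ne+$, then $\Pi_{ab}\le1$, so $\rho_{ab}(1,n)\le B$. If $\sigma_{ab}\ne-$, then $\Pi_{ab}\ge1$, so the infima in Part (ii) are positive by (6) and (7). It remains to show that each edge produces its signature.

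**Excitation.** Suppose $\sigma_{ab}=+$. If $s\in(-\varepsilon,0]$ and $n(\varepsilon)>K$, the first $K$ events each receive an extra input of at least $\delta$. Lemma 1 gives $\Pi_{ab}\ge K^\kappa$. By (6),

$$\rho_{ab}(1,n)\ge B^{-1}\varepsilon K^\kappa\,Q_n(n(\varepsilon)>K).$$

Let $n\to\infty$ in $\mathcal N$, and then let $K\to\infty$.

**Inhibition in class $\mathcal R$.** Here every $s\in I_1$ lowers the input of every event in $I_2$ by at least $\delta$. Lemma 1 gives $\Pi_{ab}\le n^{-\kappa}$, so $\rho_{ab}(1,n)\le Bn^{-\kappa}\to0$.

**Inhibition in class $\mathcal B$.** We always have $\Pi_{ab}\le1$. If the last type-$a$ event satisfies $s_m>-\varepsilon$ and $n(\varepsilon)>K$, then $\Pi_{ab}\le K^{-\kappa}$. Also $\nu_{b,n}\le e^{2dF}Q_n$, since the two laws differ only through the void factor. By (7),

$$\rho_{ab}(m,n)\le C\big[\nu_{a,m}(s_m\le-\varepsilon)+Q_n(n(\varepsilon)\le K)+K^{-\kappa}\big].$$

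Lemma 3(c), applied to type $a$, and Lemma 2 make the right side arbitrarily small. □

### B.4 Proof of Theorem 2, Parts (iii) and (iv)

Let $\pi_a$ be the law of the event time in $I_1$ given $Y_1=\boldsymbol e_a$. It has a positive density. Put

$$\overline\Pi_{ab}(n)=\int\mathbb E_{\nu_{b,n}}\Pi_{ab}(s,\boldsymbol t)\,\pi_a(\mathrm ds).$$

In Steps 1 and 2, $b$ is saturating. Then $\gamma_b>0$, and $\Pi_{ab}(s,\boldsymbol t)\le C$ by Lemma 3(d).

**Step 1: the first event carries the sign.** If $\sigma_{ab}=0$, then $\overline\Pi_{ab}(n)=1$. Otherwise, suppose $s>-\varepsilon$ and $t_1\le\varepsilon$. Since $u_1=0$, the first factor of (5) is at least $f_b(\delta)/f_b(0)>1$ for an excitatory edge. It is at most $f_b(-\delta)/f_b(0)<1$ for an inhibitory edge.

By Lemma 3(b), the probability of this situation tends to $\pi_a((-\varepsilon,0])>0$. All factors of (5) lie on the same side of one. Therefore

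$$\liminf_n\overline\Pi_{ab}(n)>1\ \text{ if }\sigma_{ab}=+,\qquad\limsup_n\overline\Pi_{ab}(n)<1\ \text{ if }\sigma_{ab}=-.\tag{B.4}$$

**Step 2: mediators arrive too late.** Let the configuration $\boldsymbol s$ in $I_1$ be empty or a single type-$a$ event. Let $\omega$ denote the events in $I_2$ of types other than $b$.

Split the conditional density of $(\boldsymbol t,\omega)$ given $\boldsymbol s$ into the factors containing $\lambda_b$ and the remaining factors. For fixed $\boldsymbol s$ and $\boldsymbol t$, the remaining factors form a probability density in $\omega$. It is the density of the other types when the type-$b$ events are prescribed inputs. Their total intensity is at most $dF$, so $\omega$ is dominated by a Poisson process of that rate.

Drawing $\boldsymbol t$ from $\nu_{b,n}$ and then $\omega$ from this density, we get

$$\frac{\Pr(Y_{2,b}=n\mid\boldsymbol s)}{Z_{b,n}}=\mathbb E\Big[e^{-\int_0^1\lambda_b}\prod_i\frac{f_b(u_i+x_i+y_i)}{f_b(u_i)}\Big].\tag{B.5}$$

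Here $x_i$ and $y_i$ are the inputs at $t_i$ from $\boldsymbol s$ and $\omega$. By Lemma 3(d), the integrand is at most $e^{C(1+|\omega|)}$. Its second moment is thus bounded uniformly in $n$ and $\boldsymbol s$.

Fix $\eta$, and let $G$ be the event that $\boldsymbol t$ is $\eta$-spread, $\omega$ has no event in $(0,\eta]$, and $|\omega|\le1/\eta$. Lemma 3(b) and Markov's inequality give $\Pr(G^c)\le2dF\eta+o(1)$.

On $G$, we have $y_i=0$ whenever $t_i\le\eta$. At later events, (B.3) gives $|u_i|\ge\delta n\eta/2$, while $|x_i|+|y_i|\le H(1+1/\eta)$. By flatness of the tail, deleting all the $y_i$ changes the logarithm of the product by $O(n^{1-q})=o(1)$. The same input bounds give

$$\Big|\int_0^1\lambda_b-\gamma_b\Big|\le F\eta+o(1).$$

The integrand of (B.5) therefore equals $e^{-\gamma_b}\Pi_{ab}+O(\eta)+o(1)$ on $G$. By Cauchy–Schwarz, the error from $G^c$ is $O(\sqrt\eta)+o(1)$. Letting $n\to\infty$ and then $\eta\to0$ yields, uniformly in $\boldsymbol s$,

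$$\Pr(Y_{2,b}=n\mid\boldsymbol s)/Z_{b,n}=e^{-\gamma_b}\,\mathbb E_{\nu_{b,n}}\Pi_{ab}(\boldsymbol s,\boldsymbol t)+o(1).$$

Average over $\pi_a$ and divide by the empty case. This gives $R_{ab}(n)=\overline\Pi_{ab}(n)+o(1)$, and Step 1 proves Part (iii).

**Step 3: detecting saturation.** The limit $\gamma_b$ exists by Lemma 3(a). If it is zero, then $b$ is self-inhibiting with a steep lower tail, and hence responsive. If it is positive, then $b$ is either saturating or has no self-loop. Here we use that a bounded link cannot have a steep upper tail.

Suppose $\gamma_b>0$, and let $\boldsymbol s$ be empty or a single type-$b$ event. Then

$$\frac{\Pr(Y_2=n\boldsymbol e_b\mid\boldsymbol s)}{Z_{b,n}}=\mathbb E_{\nu_{b,n}}\Big[\Pi_{bb}(\boldsymbol s,\boldsymbol t)\,e^{-\sum_v\int_0^1\lambda_v}\Big].$$

If $\sigma_{bv}=0$, then $\lambda_v=f_v(0)$. Otherwise, Lemma 3(b), (B.3) and boundedness of $f_v$ show that $\int_0^1\lambda_v$ converges in probability to the limit of $f_v$ in the direction $\sigma_{bv}$. The exponential therefore converges in probability, uniformly in $\boldsymbol s$, to a positive constant that does not depend on $\boldsymbol s$.

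Since $\Pi_{bb}$ is bounded, $S_b(n)=\overline\Pi_{bb}(n)+o(1)$. Without a self-loop this tends to one. For a saturating type it does not, by (B.4). This proves Part (iv). □

### B.5 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Equal laws of $(Y_1,Y_2)$ give equal values of (3) and (4). In class $\mathcal R$, Parts (i) and (ii) of Theorem 2 determine every $\sigma_{ab}$. In class $\mathcal B$, Part (iv) shows that the two networks have the same saturating types. Part (iii) determines the signed edges into these types, and Parts (i) and (ii) determine the signed edges into the others. □

*Proof of Proposition 1.* Use the original time axis. Let $\Theta$ be uniform on $\{1,2\}$, and given $\Theta$ let the $d$ types be independent Poisson processes of rate $\Theta$. This is a network with no edges, softplus links $f_v$, and hidden input $\xi_v=f_v^{-1}(\Theta)$.

Let $N(t-)$ be the total number of events before $t$. The posterior odds of $\Theta=2$ are $2^{N(t-)}e^{-d\cdot t}$. In the observed filtration, each type therefore has intensity

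$$f\big(N(t-)\log2-d\cdot t\big),\qquad f(x)=\frac{1+2e^x}{1+e^x}.$$

On $(0,2\Delta]$, this is (1) with every kernel equal to $\log2$ and the bounded input $\xi_v(t)=-d\cdot t$. Both tails of $f$ are flat. The intensity determines the law by (2). □

### B.6 Proof of Theorem 4

Take $\Delta=1$, with time starting at zero. The number $\Lambda=\sum_vf_v(0)=-\log\Pr(Y_1=\boldsymbol 0)$ is the same in both networks. Fix types $v_1,\dots,v_n$. For $0<t_1<\dots<t_n<t_{n+1}=T$, put $g_i=t_{i+1}-t_i$.

**Step 1: analyticity in the gaps.** The density of exactly these $n$ events on $(0,T]$ is $e^{-\Lambda T}W(\boldsymbol g)$, where

$$W(\boldsymbol g)=\prod_{i=1}^nf_{v_i}\Big(\sum_{j<i}\phi_{v_jv_i}(t_i-t_j)\Big)\,e^{\Psi_i(g_i)-\Psi_i(0)},$$

$$\Psi_i(x)=\sum_v\int_0^\infty\Big[f_v\Big(\sum_{j\le i}\phi_{v_jv}(t_i-t_j+x+s)\Big)-f_v(0)\Big]\mathrm ds.$$

Each kernel is holomorphic on $\operatorname{Re}z>0$ and satisfies $|\phi(z)|\le\bar\phi(\operatorname{Re}z)$ for a bounded, nonincreasing, integrable function $\bar\phi$. Each link extends holomorphically, with bounded derivative, to a convex complex neighborhood of $[-n\bar\phi(0),n\bar\phi(0)]$.

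Suppose all $\operatorname{Re}g_i$ are large. Every kernel term above is then uniformly small, except the real term $\phi_{v_iv}(s)$ in $\Psi_i(0)$. All link arguments thus stay in that neighborhood, and the integrands are $O(\bar\phi(s))$. Hence $W$ belongs to the class $\mathcal H$ of functions that are bounded and holomorphic on some product of right half-planes.

The same domination holds in a small complex neighborhood of any positive real $\boldsymbol g$, because $\phi'$ is bounded on each half-plane $\operatorname{Re}z\ge x>0$. So $W$ is also real-analytic on $(0,\infty)^n$.

**Step 2: the counts determine box averages.** Let $D$ be the difference of the functions $W$ for the two networks. With $\boldsymbol e_0=\boldsymbol 0$, define operators on $\mathcal H$ by

$$(A_iE)(\boldsymbol g)=\int_0^1E\big(\boldsymbol g+x(\boldsymbol e_i-\boldsymbol e_{i-1})\big)\,\mathrm dx.$$

Moving $t_i$ backward by $x$ changes $\boldsymbol g$ by $x(\boldsymbol e_i-\boldsymbol e_{i-1})$. Consider count patterns that place the $n$ events in prescribed distinct windows, with no other event up to an integer time $T$. Equality of their probabilities says that $A_1\cdots A_nD$ vanishes at all integer vectors with large coordinates.

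A bounded holomorphic function on a right half-plane that vanishes at all large integers is identically zero. This is a special case of Carlson's theorem. Applying it one coordinate at a time gives $A_1\cdots A_nD=0$ in $\mathcal H$.

**Step 3: averaging is injective.** Suppose $E\in\mathcal H$ and $A_iE=0$. For $\boldsymbol g$ with large real parts, the function $\psi(z)=E(\boldsymbol g+z(\boldsymbol e_i-\boldsymbol e_{i-1}))$ is bounded and holomorphic on $|\operatorname{Re}z|<3$. It satisfies $\int_z^{z+1}\psi=0$, and differentiation gives $\psi(z+1)=\psi(z)$. Thus $\psi$ extends to a bounded entire function. By Liouville's theorem it is constant, and the constant is zero.

It follows that $D=0$ for large gaps. By real analyticity, $D=0$ on $(0,\infty)^n$. The two networks therefore have the same event densities on every interval $(0,T]$. □

### B.7 Proof of Corollary 1

Let the true law $P$ come from $\mathcal K_{k_*}$. By Theorem 3 and closedness, each $\mathcal K_k$ with $k<k_*$ and a different signed graph is at positive distance from $P$. For large $M$, all these finitely many distances exceed $2M^{-1/4}$, and $M\ge k_*$. The algorithm is then correct whenever $\|\widehat P-P\|_2\le M^{-1/4}$.

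We have $\mathbb E\|\widehat P-P\|_2\le M^{-1/2}$, and changing one record changes this norm by at most $\sqrt2/M$. McDiarmid's inequality gives

$$\Pr\big(\|\widehat P-P\|_2>M^{-1/2}+x\big)\le e^{-Mx^2}.$$

Taking $x=M^{-1/4}/2$ and $M\ge16$ proves the claim. □
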